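# The analytic center is an optimal learner of separable halfspaces, with a dimension-free error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear separation can be solved by Newton descent on one fixed logarithmic barrier function, whose minimum gives the analytic center of the separators. This paper proves that, for $N$ independent examples from a linearly separable distribution on $\mathbb R^d$, this classifier has error $O((d+\log(2/\delta))/N)$ with probability $1-\delta$. This is optimal up to the constant. The dimension can be replaced by an effective dimension read from the Newton matrix. The bound holds for all approximate minimizers at once, with the optimization error added to the numerator. It also holds for any fixed closed convex regularizer, provided the minimizer is unique. Up to constants, the Vapnik–Chervonenkis bound for halfspaces and the optimal bound for the hard-margin support vector machine follow as extreme cases.

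## 1 Introduction

Linear separation is the task of finding $x$ with $Ax>0$. In machine learning, the rows $a_1,\dots,a_N\in\mathbb R^d$ of $A$ are examples multiplied by their labels, drawn independently from an unknown distribution $\mathcal D$. The real objective is then

$$\operatorname{err}(x)=\Pr_{a\sim\mathcal D}(a^Tx\le 0).\tag{1}$$

The distribution is *separable* if some $x$ has error $0$.

The note [1] solves linear separation by damped Newton descent on the first of the two dual functions

$$F(v)=\tfrac12v^TGv-\sum_i\log v_i,\qquad P(x)=\tfrac12\|x\|^2-\sum_i\log(a_i^Tx),\tag{2}$$

where $G=AA^T$, and returns $x=A^Tv$. These functions go back to [2, 3]. The minimizer of $P$ is the *analytic center* of the cone of separators. The note recommends the method for machine learning, but does not examine (1). The analytic center was already proposed as a classifier in [4], with the motivation that a central separator may do better than the one of maximal margin when the cone is elongated (see also [5]).

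Every separator has error $O((d\log(2+N/d)+\log(2/\delta))/N)$ with probability $1-\delta$ [6, 7]; see [9] for a recent study of such bounds. No learner can beat the order $(d+\log(1/\delta))/N$ in the worst case [7, 8]. Hanneke [10] reached this order with a majority vote. Bousquet, Hanneke, Moran and Zhivotovskiy [11] reached it with the support vector machine (SVM), answering a question that goes back to [6]. For the SVM, $d$ can be replaced by the number of support vectors, or by $1/\rho^2$ for unit rows of margin $\rho$ [12]. Scenario optimization has parallel results for sampled convex programs [13].

The results [11, 12, 13] rest on *stable compression*: the output is determined by a few rows and does not move when the others are deleted. The analytic center has no such property, since every row moves it. Approximate solutions, which are what Newton descent produces, do not have it either. This paper removes the need for compression in both cases. To my knowledge, the optimal rate was not known for the analytic center.

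**Required common knowledge:**

1. For $\alpha\ge0$ and $X\succeq0$, the *effective dimension* (as in [21]) is $\operatorname{ed}_\alpha(X)=\sum\lambda/(\alpha+\lambda)$, summed over the nonzero eigenvalues of $X$. If $X=\sum_jc_jc_j^T$, it equals $\sum_jc_j^T(\alpha I+X)^+c_j$. It is monotone, subadditive and at most $\operatorname{rank}X$. It is concave for $\alpha>0$. Also $\operatorname{ed}_\alpha(tX)\le t\operatorname{ed}_\alpha(X)$ for $t\ge1$.

2. Let $\gamma$ be the Gaussian measure $\mathcal N(0,H^{-1})$ and $W$ a symmetric convex set. Then $\gamma(h+W)\ge e^{-h^THh/2}\gamma(W)$. Moreover $\gamma(W\cap W')\ge\gamma(W)\gamma(W')$ for every slab $W'=\{z:|c^Tz|\le t\}$ (Khatri–Šidák [18]).

3. Let $\varepsilon_j$ be independent uniform signs and $U$ a bounded set of vectors. If $\psi$ is $\ell$-Lipschitz with $\psi(0)=0$, then
$$\mathbb E\sup_{u\in U}\sum_j\varepsilon_j\psi(u_j)\le\ell\,\mathbb E\sup_{u\in U}\sum_j\varepsilon_ju_j.$$
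If all vectors of $U$ have norm at most $s$, then $Y=\sup_{u\in U}\sum_j\varepsilon_ju_j$ satisfies $\Pr(Y\ge\mathbb EY+t)\le e^{-t^2/(8s^2)}$ [19, Chapters 6 and 11].

4. The sets $\{a:a^Tx\le0\}$, $x\in\mathbb R^d$, cut at most $(en/d)^d$ distinct subsets out of at most $n$ points, for $n\ge d$ (Sauer's lemma, see [7]).

5. $F$ is self-concordant. A damped Newton step with decrement $\lambda$ lowers it by at least $\lambda-\log(1+\lambda)$ [20].

Let $\theta(z)=z-1-\log z$. For $v>0$ with $Gv>0$, put $V=\operatorname{diag}(v)$ and

$$D(v)=N-\operatorname{tr}(I+VGV)^{-1},\qquad\Gamma(v)=\sum_i\theta\big(v_i(Gv)_i\big).$$

The matrix $I+VGV$ is the rescaled Hessian of $F$, and $D(v)=\operatorname{ed}_1(VGV)\le d$. The number $\Gamma(v)$ is a duality gap, which vanishes at the minimizer of $F$. Below, $C,C_1,C_2,\dots$ are absolute constants.

**Theorem 1:**

*For any $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $v>0$ with $Gv>0$ satisfies*

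$$\operatorname{err}(A^Tv)\le C\,\frac{D(v)+\Gamma(v)+\log(2/\delta)}{N}.\tag{3}$$

*Suppose the rows have unit norm and margin $\rho=\max_{\|w\|=1}\min_ia_i^Tw>0$. Then at most $11N\log(1/\rho)+1$ Newton steps on $F$, in exact arithmetic, give such a $v$ with $\Gamma(v)\le1/16$ and $D(v)\le\min\{d,\sqrt N/\rho\}$.*

So this is an optimal learner for separable distributions. Theorem 1 comes from a more general statement.

Fix, before seeing the sample, a closed proper convex function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and a number $\alpha\ge0$ such that $R-\frac\alpha2\|\cdot\|^2$ is convex. The value $\alpha=0$ is always allowed. Redefine

$$P(x)=R(x)-\sum_i\log(a_i^Tx),$$

with $P(x)=+\infty$ unless $Ax>0$. The sample *has a center* if $P$ has a unique minimizer $\hat x$, of finite value. In that case put

$$b_i=\frac{a_i}{a_i^T\hat x},\qquad\hat d_\alpha=\operatorname{ed}_\alpha\Big(\sum_ib_ib_i^T\Big),$$

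$$\Delta_\alpha(x)=\alpha\|x-\hat x\|^2+\sum_i\min\big\{1,(b_i^Tx-1)^2\big\}.$$

Let $m(x)$ be the number of rows with $a_i^Tx\le0$.

**Theorem 2:**

*For any $\mathcal D$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If the sample has a center, then every $x\in\mathbb R^d$ satisfies*

$$\operatorname{err}(x)\le C\,\frac{\hat d_\alpha+\Delta_\alpha(x)+\log(2/\delta)}N,\tag{4}$$

$$\operatorname{err}(x)\le C\,\frac{m(x)+d\log\big(2+\Delta_0(x)/d\big)+\log(2/\delta)}N.\tag{5}$$

*Moreover, $\Delta_\alpha(x)\le4\,(P(x)-P(\hat x))$ whenever there is a center.*

Since $\Delta_0\le N$, inequality (5) contains the classical bound. It shows that the logarithm in that bound is paid only for the distance to the analytic center. Inequality (4) covers points of the central path of a sampled linear program, and gives the bound of [11] in a limit (Appendix B).

The last theorem shows that these bounds are sharp, and that the SVM does not share them.

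**Theorem 3:**

*Take $R=\frac12\|\cdot\|^2$.*

*(i) Let $d\ge3$, $0<\rho\le\frac12$ and $J=\lfloor\min\{d-2,\,N,\,\sqrt N/(15\rho)\}\rfloor$. There is a distribution on unit vectors, with margin at least $\rho$, for which $\operatorname{err}(\hat x)\ge J/(16N)$ with probability at least $3/4$.*

*(ii) For each large $N$ there is a separable distribution on unit vectors such that, with probability $1-o(1)$, $\hat d_1\le C$ while the hard-margin SVM has error at least $1/(2\sqrt N)$.*

*(iii) Let $B\ge1$ and $q\ge3$ be integers with $Bq\log q\le N$, and let $d=3B+1$. There is a separable distribution for which, with probability at least $1/6$, some $x$ has $m(x)=0$, $\Delta_0(x)\le3Bq\log q$ and $\operatorname{err}(x)\ge B\log q/(8N)$.*

## 2 Proof

This section proves Theorem 2. The plan is to take any $N+k$ rows and count the sets $S$ of $k$ rows that are all misclassified by one point near the center of the remaining rows. The count will be at most $C^k$, whatever $N$ is. To obtain it, a small random set is built without knowing $S$, and is shown to contain each such $S$ with probability at least $C^{-k}$.

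Leaving out $k$ examples is the moment method of [15], and counting by random sampling is the method of Clarkson and Shor [14]. The new steps are Lemmas 1 and 2, which replace the small basis that these methods need.

### 2.1 Minimum of P

At the center, $\sum_ib_i$ is a subgradient of $R$. So, writing $u_i=b_i^Th$,

$$R(\hat x+h)\ge R(\hat x)+\sum_iu_i+\tfrac\alpha2\|h\|^2.\tag{6}$$

Note that $a_i^T(\hat x+h)=(1+u_i)\,a_i^T\hat x$.

On $(-1,1]$ one has $\log(1+u)\le u-u^2/4$. Indeed, the difference vanishes at $0$ and has derivative $u(1-u)/(2+2u)$. Since $u-\log(1+u)$ increases for $u\ge1$, it is at least $\frac14\min\{1,u^2\}$ for all $u>-1$. With (6), this proves the last claim of Theorem 2.

One more scalar inequality is needed. Let $\omega(u)=\min\{u^2,|u|\}$. Let $\psi(u)=t-t^2/4$, where $t$ is $u$ clipped to $[-1,1]$. Then $\psi$ is $\frac32$-Lipschitz and $|\psi(u)|\le\frac54\min\{1,|u|\}$. For $u\ge-1$ and $\varepsilon=\pm1$,

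$$u-(1+\varepsilon)\log(1+u)\ \ge\ \tfrac14\omega(u)-\varepsilon\psi(u),\tag{7}$$

where the logarithmic term is omitted if $\varepsilon=-1$.

For $\varepsilon=-1$, this is an equality when $|u|\le1$, and reads $u\ge u/4+3/4$ when $u\ge1$. For $\varepsilon=1$, it is the bound above when $|u|\le1$. When $u\ge1$, it reads $2\log(1+u)\le\frac34(1+u)$, which follows from $\log t\le t/e$.

### 2.2 Large coordinates

Let $c_1,\dots,c_n\in\mathbb R^d$ and $r\ge K\ge1$. A set $S$ of at most $K$ indices is *$(K,r)$-exposed* if there are a set $E\supseteq S$ with $|E|\le r$ and a vector $h$ such that

$$|c_i^Th|\ge1\ \ (i\in S),\qquad\alpha\|h\|^2+\sum_{j\notin E}(c_j^Th)^2\le r,\qquad\operatorname{ed}_\alpha\Big(\sum_{j\notin E}c_jc_j^T\Big)\le K.$$

**Lemma 1.** *There is a random set $Z$ with $|Z|\le600r$ such that $\Pr(S\subseteq Z)\ge e^{-5K}$ for every $(K,r)$-exposed $S$. In particular, at most $e^{5K}2^{600K}$ sets are $(K,K)$-exposed.*

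*Proof.* The second claim follows by summing $\Pr(S\subseteq Z)$ over $S$.

It is enough to prove the first claim for $\alpha>0$, with $281r$ in place of $600r$. Indeed, there are finitely many sets $S$, so those that are $(K,r)$-exposed for $\alpha=0$ are all $(K,2r)$-exposed for some small $\alpha>0$.

*Construction.* Let $J$ contain each index independently with probability $p=K/(2r)\le\frac12$. Put

$$H_J=p\alpha I+\sum_{j\in J}c_jc_j^T,\qquad\tau_j=c_j^TH_J^{-1}c_j.$$

Draw $\xi\sim\mathcal N(0,H_J^{-1})$, and let

$$Z_0=\{j:\ \tau_j>1\ \text{ or }\ |c_j^T\xi|\ge\tfrac12\}.$$

Take $Z=Z_0$ if $|Z_0|\le281r$, and $Z=\emptyset$ otherwise.

*Choice of $J$.* Fix an exposed $S$ with its $E$ and $h$. The event $J\cap E=\emptyset$ has probability at least $e^{-2pr}=e^{-K}$. Condition on it. Then $\mathbb E\,h^TH_Jh\le pr=K/2$.

The next estimate is the uniform sampling argument of [16]. For $j\notin E$, let $\tau'_j=c_j^TH_{J\cup\{j\}}^{-1}c_j$. It equals $\tau_j$ or $\tau_j/(1+\tau_j)$, so $\min\{1,\tau_j\}\le2\tau_j'$. It is also independent of the event $j\in J$. So, by concavity,

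$$p\sum_{j\notin E}\mathbb E\tau_j'=\mathbb E\sum_{j\in J}\tau_j=\mathbb E\operatorname{ed}_\alpha\Big(\frac1p\sum_{j\in J}c_jc_j^T\Big)\le K.$$

Hence $\mathbb E\sum_{j\notin E}\min\{1,\tau_j\}\le4r$. By Markov's inequality, with probability at least $\frac12$,

$$h^TH_Jh\le2K\qquad\text{and}\qquad\sum_{j\notin E}\min\{1,\tau_j\}\le16r.$$

*Choice of $\xi$.* Fix such a $J$. Let $W$ be the set of vectors $z$ with

$$\sum_{j\notin E,\ \tau_j\le1}(c_j^Tz)^2\le32r,\qquad|c_i^Tz|\le\tfrac12\ \text{ for all }i\in S\text{ with }\tau_i\le1.$$

The variance of $c_j^T\xi$ is $\tau_j$. So $\xi$ meets the first condition with probability at least $\frac12$, and each slab condition with probability at least $\frac13$. By item 2,

$$\Pr(\xi\in h+W)\ge\tfrac12\,3^{-K}e^{-K}.$$

If $\xi\in h+W$, then $S\subseteq Z_0$. Also

$$|Z_0|\le|E|+16r+4\sum_{j\notin E,\ \tau_j\le1}(c_j^T\xi)^2\le17r+8(r+32r)=281r.$$

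The total probability is at least $\frac14\,3^{-K}e^{-2K}\ge e^{-5K}$. ∎

### 2.3 Center of half of the rows

The center of a random half of the rows may be far from $\hat x$, because it can cross the deleted constraints. So the deleted rows are kept as hard constraints. It will turn out that only a few of them are needed.

Let rows $(a_j)_{j\in T}$ have a center $\hat x$. For $J\subseteq T$ define

$$\Phi_J(x)=R(x)-2\sum_{j\in J}\log(a_j^Tx)\quad\text{if }a_j^Tx\ge0\text{ for all }j\in T,$$

and $\Phi_J(x)=+\infty$ otherwise.

**Lemma 2.** *The minimizers of $\Phi_J$ form a nonempty compact convex set. If $\hat d_\alpha\le K$ with $K\ge1$, and $J$ is a uniformly random subset of $T$, then with probability at least $\frac12$ all of them satisfy $\Delta_\alpha(x)\le C_1K$.*

*Proof.* Let $\varepsilon_j=1$ for $j\in J$ and $\varepsilon_j=-1$ otherwise. Write $u_j=b_j^Th$ and

$$Q(h)=\alpha\|h\|^2+\sum_j\omega(u_j)\ \ge\ \Delta_\alpha(\hat x+h).$$

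If $\Phi_J(\hat x+h)\le\Phi_J(\hat x)$, then all $u_j\ge-1$. So (6) and (7) give

$$Q(h)\le4\sum_j\varepsilon_j\psi(u_j).\tag{8}$$

*Existence.* The set $\{\Phi_J\le\Phi_J(\hat x)\}$ is closed and convex. If it were unbounded, it would contain a ray from $\hat x$. By (8), $Q\le5|T|$ on that ray, so all $u_j$ vanish on it. Then $P\le P(\hat x)$ on the ray, which contradicts uniqueness. So the set is compact, and the first claim follows.

*Localization.* For $r\ge K$, let

$$X_r=\sup_{Q(h)\le r}\sum_j\varepsilon_j\psi(u_j)\ \ge0.$$

The aim is to show

$$\mathbb EX_r\le C_0\,r\,(K/r)^{1/4}.\tag{9}$$

Put $L=\sqrt{r/K}$ and $E(h)=\{j:|u_j|\ge L\}$. If $Q(h)\le r$, then

$$|E(h)|\le r/L,\qquad\alpha\|h\|^2+\sum_{j\notin E(h)}u_j^2\le Lr.\tag{10}$$

Since $r/L\ge K$, the vector $h/L$ shows that $E(h)$ is $(r/L,r/L)$-exposed for the vectors $b_j$. By Lemma 1, $E(h)$ takes at most $e^{421r/L}$ values.

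For each such value $E$, let

$$Y_E=\sup\Big\{\sum_{j\notin E}\varepsilon_j\psi(u_j):\ Q(h)\le r,\ E(h)=E\Big\}.$$

The contraction inequality of item 3, followed by (10) and Cauchy–Schwarz, gives

$$\mathbb EY_E\le\tfrac32\sqrt{Lr}\,\Big(\operatorname{ed}_\alpha\Big(\sum_{j\notin E}b_jb_j^T\Big)\Big)^{1/2}\le\tfrac32\sqrt{LrK}=\tfrac32\,r/\sqrt L.$$

The vectors $(\psi(u_j))_j$ have norm at most $\frac54\sqrt r$. So the tail bound of item 3 and a union bound give

$$\mathbb E\max_E\,(Y_E-\mathbb EY_E)=O\big(\sqrt r\sqrt{r/L}\big)=O(r/\sqrt L).$$

Finally, the indices in $E(h)$ contribute at most $\frac54r/L$ to the sum defining $X_r$. This proves (9).

*Conclusion.* If (8) holds and $r/2<Q(h)\le r$, then $X_r\ge r/8$. For $r=2^lK$, this has probability at most $8C_02^{-l/4}$ by (9). Choose an absolute constant $l_0$ such that these probabilities sum to at most $\frac12$ over $l>l_0$. The lemma holds with $C_1=2^{l_0}$. ∎

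### 2.4 Counting

Fix $N+k$ rows, with $k\ge1$, and a number $r\ge k$. Call a set $S$ of $k$ indices *bad* if both of the following hold:

- the other $N$ rows have a center, with $\hat d_\alpha\le k$;
- some $x$ with $\Delta_\alpha(x)\le r$ has $a_i^Tx\le0$ for all $i\in S$.

Here $\hat d_\alpha$ and $\Delta_\alpha$ are computed from the other $N$ rows.

**Lemma 3.** *There is a random set $Z$ with $|Z|\le C_2r$ such that $\Pr(S\subseteq Z)\ge e^{-C_2k}$ for every bad $S$.*

*Proof.* *Construction.* Label the indices independently as *barrier*, *hard* or *ignored*, with probabilities $\frac12,\frac14,\frac14$. Let $x^\circ$ be the minimizer of least norm of

$$R(x)-2\sum_{j\text{ barrier}}\log(a_j^Tx)\quad\text{subject to}\quad a_j^Tx\ge0\ \ (j\text{ hard}).\tag{11}$$

Let $Z_1=\{j:a_j^Tx^\circ\le0\}$. If $x^\circ$ does not exist, or if $|Z_1|>(1+4C_1)k$, take $Z=\emptyset$.

Otherwise apply Lemma 1 to the vectors $c_j=a_j/(a_j^Tx^\circ)$, $j\notin Z_1$, with parameters $4k$ and $r'=8(1+C_1)r$. This gives a random set $Z_2$. Take $Z=Z_1\cup Z_2$. Its size is $O(r)$.

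*The point $x^\circ$.* Fix a bad $S$ with its point $x$. Let $T$ be its complement and $\hat x$ the center of $T$. Let $J$ be the set of barrier indices in $T$, and $x'$ the minimizer of least norm of $\Phi_J$. Put $u_j=b_j^Tx-1$ and $u_j'=b_j^Tx'-1$ for $j\in T$. Consider three events.

1. All of $S$ is ignored. This has probability $4^{-k}$ and is independent of the labels in $T$.
2. $\Delta_\alpha(x')\le C_1k$. This depends only on $J$ and has probability at least $\frac12$ by Lemma 2. It implies that $E'=\{j\in T:|u_j'|\ge\frac12\}$ has at most $4C_1k$ elements.
3. Every $j\in T$ with $a_j^Tx'=0$ is hard. Such indices lie in $E'\setminus J$. So, given any $J$ for which event 2 holds, this has probability at least $2^{-4C_1k}$.

Suppose all three occur. Then (11) is obtained from the minimization of $\Phi_J$ by deleting constraints that are strict at $x'$. The two problems therefore coincide near $x'$. By convexity, $x'$ minimizes (11). It has locally, hence globally, the least norm in the convex set of minimizers. So $x^\circ=x'$. In particular $Z_1\subseteq S\cup E'$, and the size test is passed.

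*The set $S\setminus Z_1$ is exposed.* Take $h=x-x'$ and

$$E=\big(S\cup E'\cup\{j\in T:|u_j|\ge1\}\big)\setminus Z_1.$$

Then $|E|\le k+4C_1k+r\le r'$. For $i\in S\setminus Z_1$,

$$c_i^Th=\frac{a_i^Tx}{a_i^Tx'}-1\le-1.$$

An index $j\notin E\cup Z_1$ lies in $T$ and has $|u_j|<1$ and $|u_j'|<\frac12$. For such an index, $c_j=b_j/(1+u_j')$ and $|c_j^Th|\le2|u_j-u'_j|$. So these vectors $c_j$ have effective dimension at most $4\hat d_\alpha\le4k$, and

$$\alpha\|h\|^2+\sum_{j\notin E\cup Z_1}(c_j^Th)^2\le8\Delta_\alpha(x)+8\Delta_\alpha(x')\le r'.$$

Thus $S\setminus Z_1$ is $(4k,r')$-exposed, and it lies in $Z_2$ with probability at least $e^{-20k}$. Multiplying the four probabilities proves the lemma. ∎

### 2.5 Probability of error

Given $N$ rows with a center, say that $x$ has *level $k$* if at least one of the following holds:

- (a) $\hat d_\alpha\le k$ and $\Delta_\alpha(x)\le k$;
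- (b) $d\le k$, $m(x)\le k$ and $\Delta_0(x)\le de^{k/d}$.

Among any $N+k$ rows, call a set $S$ of size $k$ *misclassified* if some $x$ of level $k$ for the other rows has $a_i^Tx\le0$ for all $i\in S$. There are at most $C_3^k$ such sets, for the following reasons.

In case (a), apply Lemma 3 with $r=k$. The set $Z$ has at most $2^{C_2k}$ subsets, so the count is at most $(2e)^{C_2k}$.

In case (b), apply Lemma 3 with $\alpha=0$ and $r=de^{k/d}\ge k$. By item 4, the errors of $x$ within $Z$ form one of at most $(eC_2r/d)^d=(eC_2)^de^k$ sets. That set has at most $2k$ elements, and it contains $S$ if $Z$ does. So the count is at most $e^{C_2k}(eC_2)^de^k4^k$, where $d\le k$.

Now let $\epsilon_k=eC_3k/N$. Let $\mathcal B_k$ be the event that the sample has a center and some $x$ of level $k$ has $\operatorname{err}(x)>\epsilon_k$. (Probabilities refer to completed product measures, so projections of Borel sets are measurable.)

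Draw $k$ further rows. They form a misclassified set with probability at least $\Pr(\mathcal B_k)\,\epsilon_k^k$. By symmetry, all sets of $k$ indices have the same probability of being misclassified. Therefore

$$\Pr(\mathcal B_k)\,\epsilon_k^k\le C_3^k\Big/\binom{N+k}k\le(C_3k/N)^k,$$

that is, $\Pr(\mathcal B_k)\le e^{-k}$.

The sum of these probabilities over the integers $k\ge\log(2/\delta)$ is less than $\delta$. Outside their union, (4) follows by taking

$$k=\lceil\hat d_\alpha+\Delta_\alpha(x)+\log(2/\delta)\rceil,$$

and (5) follows by taking

$$k=\lceil d+m(x)+d\log(2+\Delta_0(x)/d)+\log(2/\delta)\rceil.$$

This proves Theorem 2. ∎

## 3 Algorithmic considerations

Theorem 2 refers to the exact center, which an algorithm does not have. This section replaces it by computable quantities and proves Theorem 1. Here $R=\frac12\|\cdot\|^2$ and $\alpha=1$.

**The bound (3).** If $Gv>0$, then $P(A^Tv)$ is finite, so the sample has a center. With $\hat v_i=1/(a_i^T\hat x)$, optimality gives $\hat x=A^T\hat v$ and $\|\hat x\|^2=N$. Expanding (2) gives the identity

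$$P(x)+F(v)-N=\tfrac12\|x-A^Tv\|^2+\sum_i\theta(v_i\,a_i^Tx).$$

Using it at $x=A^Tv$ and at $x=\hat x$ yields

$$\Gamma(v)\ge\big(P(A^Tv)-P(\hat x)\big)+\sum_i\theta(v_i/\hat v_i).\tag{12}$$

So $\Delta_1(A^Tv)\le4\Gamma(v)$. Since $\theta(\frac12)>\frac16$, at most $6\Gamma(v)$ indices have $\hat v_i>2v_i$. By item 1, $\hat d_1\le4D(v)+6\Gamma(v)$. Now (3) follows from (4).

**The number of steps.** Let the rows have unit norm, and let the unit vector $w$ attain the margin $\rho$. Start from $v_0=N^{-1/2}\mathbf 1$, so that $F(v_0)\le\frac N2+\frac N2\log N$. The identity above gives

$$\min F\ge N-P(\sqrt Nw)\ge\tfrac N2+N\log(\rho\sqrt N).$$

So the initial gap is at most $N\log(1/\rho)$. A damped step with decrement above $\frac12$ gains more than $\frac1{11}$. Hence a point $v$ with decrement at most $\frac12$ is reached within $11N\log(1/\rho)$ steps.

From there take one full Newton step, written $v_i^+=v_i(1+\eta_i)$. Then $\|\eta\|\le\frac12$, and the Newton equation reads $(Gv^+)_i=(1-\eta_i)/v_i$. So $v^+>0$, $Gv^+>0$, and

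$$\Gamma(v^+)=\sum_i\theta(1-\eta_i^2)\le\sum_i\eta_i^4\le\tfrac1{16}.$$

**The size of $D$.** Let $\mathcal L$ be any subspace, and let $\nu_i$ be the distance from $a_i$ to $\mathcal L$. Split $G$ into the Gram matrices of the projections on $\mathcal L$ and on $\mathcal L^\perp$. Subadditivity gives

$$D(v)\le\dim\mathcal L+\sum_i\frac{v_i^2\nu_i^2}{1+v_i^2\nu_i^2}.\tag{13}$$

By (12), $v^+\le2\hat v$. Also $\rho\sum_i\hat v_i\le w^T\hat x\le\sqrt N$. Since $t^2/(1+t^2)\le t/2$,

$$D(v^+)\le\dim\mathcal L+\frac{\sqrt N}{\rho}\max_i\nu_i.$$

The choices $\mathcal L=\mathbb R^d$ and $\mathcal L=\{0\}$ complete the proof of Theorem 1. ∎

**Kernels and non-separable data.** Lemma 3 concerns $N+k$ fixed vectors, and its constant does not depend on their dimension. So (3) also holds for rows in a separable Hilbert space: apply the lemma in their span.

It also holds with $G$ replaced by $AA^T+\kappa I$, for a fixed $\kappa>0$: apply the lemma to the vectors $(a_i,\sqrt\kappa e_i)$. The point built from $v$ vanishes on the extra coordinates of the $k$ held-out rows, so it classifies them as $A^Tv$ does. With this matrix, admissible vectors $v$ exist for every sample, separable or not.

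## 4 Conclusion

Newton descent on the fixed function $F$, stopped when the duality gap is a constant, learns separable halfspaces at the optimal rate. Its Hessian supplies a dimension-free bound on the error.

There are two limitations. First, the constant $C$ produced by the proof is very large, and a small constant is obtained only in expectation (Appendix A). Second, the analytic center does not dominate the SVM. Theorem 3(ii) gives a case where its error is smaller by a factor of order $\sqrt N$. But if only a margin is assumed, Theorems 1 and 3(i) show that its worst-case rate is $1/(\rho\sqrt N)$, against $1/(\rho^2N)$ for the SVM.

The proof uses that all logarithms have the same weight. Whether a similar bound holds for other losses, such as the logistic loss, is left open.

## Appendix A: Expected error

Let $R=\frac12\|\cdot\|^2$ and let $\mathcal D$ be separable. Then

$$\mathbb E\operatorname{err}(\hat x)\le\frac{4d}{N+1}.$$

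To see this, take $N+1$ rows with center $\hat x$. Suppose that the center $x'$ of the rows other than $i$ has $a_i^Tx'\le0$. Choose $h=t(x'-\hat x)$, with $0<t\le1$, such that $u_i=b_i^Th=-1$.

The objective without row $i$ has a nonpositive derivative at $\hat x+h$ in direction $h$. Since $\hat x=\sum_jb_j$, this reads

$$\|h\|^2+\sum_{j\ne i}\frac{u_j^2}{1+u_j}\le1.$$

So every $u_j\le2$, and $h^THh\le4$ for $H=I+\sum_jb_jb_j^T$. By Cauchy–Schwarz, $b_i^TH^{-1}b_i\ge\frac14$. These numbers sum to $\hat d_1\le d$, so at most $4d$ indices $i$ have this property. Symmetry gives the claim.

## Appendix B: Linear programming and support vector machine

**Sampled linear programs.** Consider minimizing $c^Tz$ under $N$ independent, identically distributed constraints $f_i^Tz\ge g_i$. Use the rows $(f_i,-g_i)$. Let $R(z,z_0)=c^Tz/\mu$ if $z_0=1$, and $R=+\infty$ otherwise.

For a fixed $\mu>0$, the center, when there is one, is the point of the central path with parameter $\mu$. By (4), it violates a new constraint with probability $O((d+\log(2/\delta))/N)$. So does every point whose barrier objective $P$ is within $O(d)$ of the minimum.

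**The SVM as a limit.** Let $\mathcal D$ be separable. The SVM solution $z^*$ is the vector of least norm with $Az\ge\mathbf 1$. Use the rows $(a_i,-1)$, the function $R=\|z\|^2/(2\mu)$ on $\{z_0=1\}$, and $\alpha=1/\mu$. The center $z_\mu$ is feasible and has $\frac12\|z_\mu\|^2\le\frac12\|z^*\|^2+N\mu$, so $z_\mu\to z^*$ as $\mu\to0$.

Let $s\le d$ be the rank of the rows that are tight at $z^*$. The other vectors $b_i$ stay bounded while $\alpha\to\infty$, so $\limsup\hat d_\alpha\le s$.

With probability at least $1-\delta$, (4) holds for infinitely many of the values $\mu=1,\frac12,\frac13,\dots$ If $a^Tz^*\le0$, then $a^Tz_\mu-1\le0$ for all small $\mu$. Fatou's lemma now gives

$$\operatorname{err}(z^*)\le C\,\frac{s+\log(2/\delta)}N.$$

This recovers, up to the constant, the bound of [11].

**Proof of Theorem 3(ii).** Put $p=N^{-1/2}$, $\rho=N^{-1/4}/20$, $c=\sqrt{1-\rho^2}$ and $s=\sqrt{3/4-\rho^2}$, so that $s\le c\le2s$. The distribution has three kinds of atoms:

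- $e_1$, with mass $1-2p$;
- $f=\rho e_1+ce_2$, with mass $p$;
- $g_j=\rho e_1-se_2+\frac12e_{j+2}$ for $1\le j\le N^2$, each with mass $p/N^2$.

It is separated by $e_1$. With probability $1-o(1)$, the numbers $n_f$ and $n_g$ of rows of the last two kinds lie in $[\frac12\sqrt N,2\sqrt N]$, and the sampled $g_j$ are distinct. Assume this.

Consider the vector with $x_1=1$, $x_2=1/c$, $x_{j+2}=4$ for the sampled $j$, and zeros elsewhere. It satisfies $Ax\ge\mathbf1$. So $\|z^*\|^2\le35\sqrt N$.

If $\rho z_1^*-sz_2^*>0$, then $1\le f^Tz^*\le3\rho z^*_1$. This gives $\|z^*\|^2>44\sqrt N$, which is impossible. Since $z^*$ vanishes on unused coordinates, it misclassifies every unsampled $g_j$. Its error is at least $p/2$.

For the center, $\hat x=A^T\hat v$ gives $\hat x_1\ge(N-n_f-n_g)/\hat x_1$. So $y=\rho\hat x_1\ge N^{1/4}/30$ for large $N$. By symmetry, the sampled $g_j$ share one weight $\hat v_g$.

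- If $\hat x_2\le0$, then $\hat v_g\le1/y$.
- If $\hat x_2>0$, then $\hat v_f\le1/y$. From $0<\hat x_2=cn_f\hat v_f-sn_g\hat v_g$, it follows that $\hat v_g\le8/y$.

By (13) with $\mathcal L=\operatorname{span}(e_1,e_2)$, $\hat d_1\le2+n_g\hat v_g^2/4=O(1)$. ∎

## Appendix C: Sharpness

**Proof of Theorem 3(i).** Assume $J\ge1$, since otherwise there is nothing to prove. Put $s=\sqrt{(1-\rho^2)/2}$. Give mass $1/(8N)$ to each of

$$g_j=\rho e_1-se_2+se_{j+2},\qquad1\le j\le J,$$

and the remaining mass to $f=\rho e_1+\sqrt2se_2$. These are unit vectors, and $e_1$ has margin $\rho$.

By Markov's inequality, with probability at least $3/4$ there are at most $J/2$ rows of the form $g_j$. Let $V_g$ and $V_f$ be the sums of $\hat v_i$ over the rows of each kind. Every unsampled $g_j$ has $g_j^T\hat x=\beta$, where

$$\beta=\rho\hat x_1-s\hat x_2=(\rho^2-\sqrt2s^2)V_f+(\rho^2+s^2)V_g.$$

Suppose $\beta>0$. A sampled $g_j$ of weight $\hat v_i$ has $1/\hat v_i\ge s^2\hat v_i$, so $V_g\le J/(2s)$. Also $f^T\hat x\le(1+\sqrt2)\rho\hat x_1\le(1+\sqrt2)\rho\sqrt N$. As at least $N/2$ rows equal $f$, this gives $V_f\ge\sqrt N/(5\rho)$.

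Since $\rho\le\frac12$, one has $\rho^2-\sqrt2s^2\le-\frac14$ and $(\rho^2+s^2)/s\le1.1$. Hence

$$\beta\le-\frac{\sqrt N}{20\rho}+1.1\,\frac{\sqrt N}{30\rho}<0,$$

a contradiction. So at least $J/2$ atoms of mass $1/(8N)$ are misclassified. ∎

**Proof of Theorem 3(iii).** This is a local form of the usual coupon collector example. Split the first $3B$ coordinates into $B$ blocks. In each block, place the $q$ atoms $(1,\cos\phi,\sin\phi)$ with $\phi\in\frac{2\pi}q\mathbb Z$, each of mass $\epsilon=\log q/(2N)$. Put the remaining mass on $e_d$. This distribution is separable.

Each atom in a block is missed with probability $(1-\epsilon)^N\ge1/q$, and these events are pairwise negatively correlated. By the second moment method, each block has a missed atom with probability at least $\frac12$. So, with probability at least $\frac13$, at least $B/4$ blocks have one. With probability at least $\frac56$, at most $3Bq\log q$ rows lie in the blocks. Both events hold with probability at least $\frac16$.

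In a block with a missed angle $\phi$, let $x$ be $(1,-\cos\phi,-\sin\phi)$. In the other blocks, let it be $(1,0,0)$. Put $x_d=\hat x_d$. Then $m(x)=0$, only the rows in the blocks contribute to $\Delta_0(x)$, and $\operatorname{err}(x)\ge B\epsilon/4$. ∎
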